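\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ep}{\boldsymbol{\epsilon}}
\newcommand{\ga}{\boldsymbol{\gamma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\La}{\boldsymbol{\Lambda}}
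\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\ty}{\widetilde{\mathbf{y}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Optimal ANOVA for High-dimensional Non-stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serial dependence biases quadratic tests for the equality of high-dimensional
means, and removing the bias can cost power. We determine how much of this cost
is unavoidable. Consider $K$ non-stationary series of dimension $d$ and length
$T$ whose physical dependence coefficients have tail sums of order
$s^{-\alpha}$. The minimax detection boundary for the between-group sum of
squares is $\sqrt{Kd}+Kd\,T^{-\alpha}$. When $Kd=o(T^{2\alpha})$, a block
sign-flip test has asymptotically exact size and the power of a Gaussian oracle
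that knows the covariance. It needs only $M>2$ moments and $\alpha>0$, and no
test has this property outside that range of dimensions. For Gaussian noise we
also find the asymptotic minimax risk at the critical dimension and the exact
constant of the boundary above it. Zhang (2025) required $M>8$, $\alpha>14$,
$d\asymp T$ and bounded $K$, and proved consistency against diverging squared
mean differences. Under those assumptions, the new test is consistent against
squared differences of any order larger than $T^{-1/2}$.
\end{abstract}

\section{Introduction}\label{s.intro}
Consider $K\ge2$ independent time series in $\R^d$,
\[
\mb x_{t,k}=\bmu_k+\ep_{t,k},\qquad \E\,\ep_{t,k}=0,\qquad
t=1,\dots,T_k,\quad k=1,\dots,K,
\]
whose errors may be serially dependent and non-stationary. The analysis of
variance (ANOVA) problem is to test
\begin{equation}\label{e.hyp}
H_0:\bmu_1=\dots=\bmu_K\qquad\text{against}\qquad
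H_1:\text{the means are not all equal.}
\end{equation}

\citet{Z25} studied \eqref{e.hyp} for $(M,\alpha)$-short-range dependent errors,
where $M$ counts moments and $\alpha$ is the decay exponent of the dependence.
The statistic of that paper keeps the products $\mb x_{s,k}^\top\mb x_{t,k}$
with $B\le|t-s|\le B_1$. Its Theorems 5.1 and 5.2 give asymptotic normality and
bootstrap validity when $M>8$, $\alpha>14$, $K=O(1)$, $d\asymp T_k\asymp T$ and
$B_1\asymp T^{\kappa_2}$ with $\kappa_2<1/6$. The power is shown to tend to one
if $\sum_k|\bmu_k-\bmu_1|_2^2\to\infty$. The following example and remark show
that much more power is available, and also that dependence limits it.

\begin{example}
Let $K=2$ and $T_1=T_2=d=T$, with independent $N(0,\mb I_d)$ errors. The
$\chi^2$ test is consistent once $|\bmu_1-\bmu_2|_2^2\gg T^{-1/2}$. The banded
estimator of this squared distance uses only $O(TB_1)$ within-group products.
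Its null standard deviation is at least of order $B_1^{-1/2}\gg T^{-1/12}$.
Optimal power therefore requires a different statistic.
\end{example}

\begin{remark}\label{r.confound}
A random mean $\bmu\sim N(0,\tau\mb I_d)$ adds $\tau\mb I_d$ to every
autocovariance. Over $T$ observations, short-range dependent errors can produce
the same change if $\tau\asymp T^{-1-\alpha}$. So a squared mean of order
$dT^{-1-\alpha}$ can be hidden in the noise. This exceeds the usual detection
boundary $\sqrt d/T$ when $d\gg T^{2\alpha}$.
\end{remark}

We prove that the effect in Remark \ref{r.confound} is the only loss in rate.
To summarize the results, take $T_k=T$, work in the error class of \citet{Z25},
and write $\Delta=T\sum_k|\bmu_k-\bar{\bmu}|_2^2$.
\begin{enumerate}
\item For all $M>2$ and $\alpha>0$, a block sign-flip test has asymptotically
exact size and oracle power whenever $Kd=o(T^{2\alpha})$ (Theorems \ref{t.main}
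and \ref{t.boot}). Each of $d$ and $K$ may be fixed or growing.
\item That range cannot be enlarged by any test. For all $d$, $K$ and $T$, the
minimax boundary is $\Delta\asymp\sqrt{Kd}+KdT^{-\alpha}$ (Theorem
\ref{t.rate}).
\item For Gaussian errors, suitably normalized, the boundary above the critical
dimension is asymptotic to
$2(1+\alpha)^{1+\alpha}\alpha^{-\alpha}(K-1)dT^{-\alpha}$. At the critical
dimension, with $K$ fixed, a convex program gives the minimax risk up to $o(1)$
(Theorem \ref{t.exact}).
\item The normal approximation for the original banded statistic holds for all
$M>2$ and $\alpha>0$, under a sharp condition on $(d,T,B,B_1)$ (Theorem
\ref{t.band}).
\end{enumerate}
Theorems \ref{t.main}--\ref{t.rate} also allow unbalanced samples and strong
cross-sectional dependence.

Section \ref{s.lit} discusses earlier work, and Section \ref{s.method} defines
the test. Section \ref{s.quad} develops the tools for quadratic forms. Section
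\ref{s.theory} states the main results, and Section \ref{s.concl} concludes.
All proofs are in the appendices.

\textbf{Notation:} We write $\|X\|_p=(\E|X|^p)^{1/p}$. The Euclidean and
operator norms are denoted by $|\cdot|_2$, and the Frobenius norm and inner
product by $|\cdot|_F$ and $\langle\cdot,\cdot\rangle$. For a positive
semi-definite $\Si$, put $|\mb a|_{\Si}^2=\mb a^\top\Si\mb a$. The vector of
ones is $\mb 1$, the standard normal distribution function is $\Phi$, and
$T_\circ=\min_kT_k$. Unless stated otherwise, the constants $c,C>0$ depend only
on $M$, $\alpha$ and the constants in the assumptions. In limit statements,
$M$, $\alpha$ and the nominal size are fixed, and everything else may vary
along the sequence.

\section{Related literature}\label{s.lit}
\textbf{High-dimensional mean tests.} Sum-of-squares tests for independent data
go back to \citet{BS96} and \citet{CQ10}. \citet{XZW19} approximate such
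statistics by Gaussian quadratic forms. \citet{WX22} calibrate a two-sample test
by sign flips under arbitrary covariances; their method is the closest
antecedent of our calibration.

For time series, \citet{APR17} treat finitely dependent stationary Gaussian
data, and \citet{HWF25} treat stationary linear processes with four moments.
Both take $d=O(T)$. \citet{WS20} use a trimmed, self-normalized U-statistic for
stationary causal processes. \citet{ZCQ25} use a band-excluded U-statistic for
one or two samples from a linear innovation model with $\beta$-mixing. These two
papers already retain distant pairs of observations and allow $d$ to be much
larger than $T$, under assumptions different from ours. \citet{WHF26} reach
$d=o(T^2)$ in a dynamic factor model with white idiosyncratic noise.
\citet{Wu26} gives sufficient conditions for Gaussian quadratic calibration of
moving sums of stationary series, in terms of an effective rank. Our
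contribution is to cover nonlinear non-stationary errors with $M>2$ and any
number of groups, under a condition on the dimension that is also necessary.

\textbf{Minimax testing.} For independent Gaussian data, the boundary is
governed by the Frobenius norm of the covariance; see \citet{Bar02} and
\citet{BF21}. The closest result under temporal dependence is that of
\citet{LGS21}, on Gaussian change-point testing with a bound on the summed
autocovariances. They approximate a centered dependent Gaussian law by a
location mixture, which yields a term linear in the dimension. We borrow this
idea. Our construction takes the decay rate into account and perturbs the noise
under both hypotheses, which is needed for the exact constant. Building a test
from the closest points of two convex sets, as in Theorem \ref{t.exact}(ii), is
also a known device \citep{JN16}.

\section{Setting and Methodology}\label{s.method}
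\subsection{Constructing the test statistic}
Let $N=\sum_kT_k$, $\pi_k=T_k/N$ and $\bar{\bmu}=\sum_k\pi_k\bmu_k$. The matrix
$\mb P_0=\mb I_K-(\sqrt{\pi_k\pi_l})_{k,l}$ is an orthogonal projection of rank
$K-1$. Put $\mb P=\mb P_0\otimes\mb I_d$. Writing $(\mb u_k)_k$ for a stacked
vector in $\R^{Kd}$, we measure the departure from $H_0$ by
\[
\bth=\mb P(\sqrt{T_k}\bmu_k)_k,\qquad
\Delta=|\bth|_2^2=\sum_{k=1}^KT_k|\bmu_k-\bar{\bmu}|_2^2 .
\]
Choose an integer $2\le m\le T_\circ/2$ and a fraction $0<\lambda\le1/2$. Set
$n_k=\lfloor T_k/m\rfloor$, $B_k=\lceil\lambda n_k\rceil$ and $\ell_k=n_k-B_k$.
For $i=1,\dots,m$, let $\bar{\mb x}_{i,k}$ be the average of $\mb x_{t,k}$ over
the block
\[
I_{i,k}=\{(i-1)n_k+B_k+1,\dots,in_k\},
\]
which has length $\ell_k$ and follows a gap of length $B_k$. For
$\bxi\in\{-1,1\}^m$, define
\begin{equation}\label{e.stat}
\mb z_i=\frac1{\sqrt m}\mb P(\sqrt{T_k}\bar{\mb x}_{i,k})_k,\qquad
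\hD(\bxi)=\frac1{m-1}\sum_{i\ne j}\xi_i\xi_j\,\mb z_i^\top\mb z_j .
\end{equation}
The test statistic is $\hD=\hD(\mb 1)$.

\begin{remark}
All series are cut into the same number of blocks, whatever their lengths. This
is a block version of the pairing of \citet{Sch43}. It gives
$\E\mb z_i=\bth/\sqrt m$, so a common mean cancels exactly and need not be
bounded. The gaps make the $\mb z_i$ nearly independent.
\end{remark}

\subsection{Bootstrap assisted hypothesis testing}
Algorithm \ref{alg} is a wild bootstrap with one random sign for each block.
Sign changes of nearly independent block estimators were studied in fixed
dimension by \citet{CRS17}. No covariance or cumulant has to be estimated.

\begin{algorithm}[h]
\caption{Block sign-flip ANOVA}\label{alg}
\begin{algorithmic}[1]
\Require The data; $m$ and $\lambda$; the nominal size $\omega\in(0,1)$; the
number of replicates $\mathcal U$.
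\State Compute the inner products $\mb z_i^\top\mb z_j$ and the statistic $\hD$.
\State Draw $\bxi_1,\dots,\bxi_{\mathcal U}$ independently and uniformly from
$\{-1,1\}^m$.
\State Reject $H_0$ if $\hD$ exceeds the empirical $1-\omega$ quantile of
$\hD(\bxi_1),\dots,\hD(\bxi_{\mathcal U})$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of quadratic forms of vector time series}\label{s.quad}
\subsection{Short-range dependent random vectors}
Let $e_t$, $t\in\mb Z$, be independent random elements. Let
$\ep_t=g_t(\dots,e_{t-1},e_t)\in\R^d$, $1\le t\le T$, be centered with finite
$M$-th moments. Following \citet{Wu05}, obtain $\ep_t(j)$ from $\ep_t$ by
replacing $e_{t-j}$ with an independent copy.

\begin{definition}\label{d.srd}
Let $M\ge2$, $\alpha>0$, and let $\Si\ne0$ be positive semi-definite. The series
is \emph{$(M,\alpha,\Si)$-short-range dependent} if there are $\delta_j\ge0$
such that, for all $t$, all $\mb a\in\R^d$ and all integers $j,s\ge0$,
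\[
\|\mb a^\top(\ep_t-\ep_t(j))\|_M\le\sqrt2\,\delta_j|\mb a|_{\Si},\qquad
\sum_{j\ge s}\delta_j\le(1+s)^{-\alpha}.
\]
\end{definition}

Definition 4.1 of \citet{Z25} is the case $\Si=L^2\mb I_d$ with a constant $L$.
A general $\Si$ admits, for instance, strong common factors. The factor $\sqrt2$
is a normalization: for $M=2$, independent $N(0,\Si)$ errors have $\delta_0=1$.

\subsection{Moment bounds and Gaussian approximation}
For an integer $B\ge1$, let $\ga_t=\E[\ep_t\mid e_{t-B+1},\dots,e_t]$ and
\[
Q=\sum_{t-s\ge B}b_{st}\,\ep_s^\top\ep_t,\qquad
\tQ=\sum_{t-s\ge B}b_{st}\,\ga_s^\top\ga_t .
\]
Although $Q$ may have only $M/2$ moments, $\tQ$ has $M$ moments.

\begin{theorem}\label{t.moment}
Under Definition \ref{d.srd}, $\E\tQ=0$ and
\begin{equation}\label{e.Q1}
\|\tQ\|_M\le C|\Si|_F\Big(\sum_{s,t}b_{st}^2\Big)^{1/2}.
\end{equation}
If $b_{st}=1\{B\le t-s\le B_1\}$ for some $B_1\ge B$, then also
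\begin{equation}\label{e.Q2}
\|Q-\tQ\|_{M/2}\le C\,\tr(\Si)\,TB^{-\alpha}.
\end{equation}
\end{theorem}

The next result will be applied to the blocks after they have been made
independent. Its bounds do not involve the dimension.

\begin{theorem}\label{t.inv}
Let $M>2$ and $p=\min(M,3)$. Let $\mb y_1,\dots,\mb y_m$ be independent centered
vectors with $\|\mb a^\top\mb y_i\|_M\le|\mb a|_{\Om}$ for all $\mb a$. Let
$\mb h$ be a fixed vector, and assume $|\Om|_F+|\mb h|_2\le C_0$. Put
\[
S(\bxi)=\frac1{m-1}\sum_{i\ne j}\xi_i\xi_j\mb y_i^\top\mb y_j,\qquad
\mb y=\frac1{\sqrt m}\sum_i\mb y_i,\qquad
\zeta'=|\mb g'|_2^2-\E|\mb g'|_2^2,
\]
where $\mb g'\sim N(0,\Cov(\mb y))$. Let $\E_{\bxi}$ denote the average over
$\{-1,1\}^m$. Then, for all real $u$,
\begin{align}
\big|\E e^{\ii u(S(\mb 1)+2\mb h^\top\mb y)}
-\E e^{\ii u(\zeta'+2\mb h^\top\mb g')}\big|
&\le C(1+|u|^3)\,m^{1-p/2},\label{e.inv1}\\
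\E\big|\E_{\bxi}e^{\ii uS(\bxi)}-\E e^{\ii u\zeta'}\big|
&\le C(1+|u|^3)\,m^{1/2-p/4}.\label{e.inv2}
\end{align}
\end{theorem}

\section{Asymptotic theory for the testing procedure}\label{s.theory}
Let $\mathcal P$ be the set of joint laws of $K$ independent
$(M,\alpha,\Si)$-short-range dependent error series of lengths $T_1,\dots,T_K$.
The groups may have different distributions. The theory depends on two numbers,
\begin{equation}\label{e.vb}
v=\sqrt{K-1}\,|\Si|_F,\qquad
\beta=\tr(\Si)\sum_{k=1}^K(1-\pi_k)T_k^{-\alpha}.
\end{equation}
The first measures sampling error and the second measures the effect of distant
dependence. For $\Si=\mb I_d$ and $T_k=T$, they equal $\sqrt{(K-1)d}$ and
$(K-1)dT^{-\alpha}$.

\subsection{Size and power}
Let $\bar{\ep}_k$ be the average of all errors in group $k$, and put
\[
\mb w=\mb P(\sqrt{T_k}\bar{\ep}_k)_k,\quad \La=\Cov(\mb w),\quad
\mb g\sim N(0,\La),\quad \zeta=|\mb g|_2^2-\tr(\La).
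\]
Define the \emph{oracle power} as $\Pi=\PP(|\bth+\mb g|_2^2>q)$, where $q$ is
the $1-\omega$ quantile of $|\mb g|_2^2$. This is the exact power of the
between-group sum of squares test when the errors are Gaussian and $\La$ is
known. For standard Gaussian white noise, it is the power of the $\chi^2$ test
with $(K-1)d$ degrees of freedom.

\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}
\item The error law belongs to $\mathcal P$, with $M>2$ and $\alpha>0$.
\item $T_\circ\to\infty$ and $\beta=o(v)$.
\item $m\to\infty$, $\lambda\to0$, $m/\lambda=o(T_\circ)$ and
$(m/\lambda)^\alpha\beta=o(v)$.
\item $|\La|_F\ge c\,v$ for a constant $c>0$.
\end{enumerate}

Under Assumption 2, Assumption 3 holds if $m=1/\lambda$ grows slowly enough.
The choice $m=1/\lambda=\lceil\log T_\circ\rceil$ uses neither $\alpha$ nor
$\Si$, and works whenever $\beta\log^{2\alpha}T_\circ=o(v)$. Assumption 4 rules
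out degeneracy. Lemma \ref{l.implies} shows that the assumptions of \citet{Z25}
imply Assumptions 1, 2 and 4, so every model covered there is covered here.

\begin{theorem}\label{t.main}
For every law in $\mathcal P$ with $M\ge2$, and all means,
\begin{equation}\label{e.cons}
\|\hD-\Delta\|_{M/2}\le C\big(v+\sqrt{v\Delta}+(m/\lambda)^\alpha\beta\big).
\end{equation}
Under Assumptions 1--4, if $\Delta=O(v)$, then
\begin{equation}\label{e.law}
\sup_{x\in\R}\big|\PP(\hD\le x)-\PP(|\bth+\mb g|_2^2-\tr(\La)\le x)\big|=o(1).
\end{equation}
\end{theorem}

Under $H_0$ the approximating variable is $\zeta$, which need not be
asymptotically normal. The bootstrap reproduces its law in every case. We write
$\PP^*$ for probability given the data.

\begin{theorem}\label{t.boot}
Suppose that Assumptions 1--4 hold. If $\Delta=O(v)$, then
\begin{equation}\label{e.boot}
\sup_{x\in\R}\big|\PP^*(\hD(\bxi)\le x)-\PP(\zeta\le x)\big|=o_p(1).
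\end{equation}
If $\mathcal U\to\infty$, then for every sequence of means,
\begin{equation}\label{e.power}
\PP(H_0\text{ is rejected})=\Pi+o(1).
\end{equation}
In particular, the size tends to $\omega$, and the power tends to one if
$\Delta/v\to\infty$.
\end{theorem}

In the setting of \citet{Z25}, the last condition is
$\sqrt T\sum_k|\bmu_k-\bmu_1|_2^2\to\infty$. This improves the guarantee given
there by a factor $\sqrt T$.

\begin{remark}
Theorem \ref{t.boot} fails for $M=2$. Take $K=2$, $d=1$, $\Si=1$ and
$T_1=T_2=T$. Let the first error series consist of independent standardized
Bernoulli$(T^{-2})$ variables, and let the second be zero. Assumptions 2 and 4
hold. Under $H_0$, with probability tending to one, all $\mb z_i$ are equal and
nonzero. Then $\hD(\bxi)<\hD$ unless all signs agree, so the size tends to one.
\end{remark}

\subsection{Optimality}
For $\rho>0$, define the minimax risk
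\[
\cR(\rho)=\inf_\phi\Big\{\sup_{\Delta=0}\E\phi
+\sup_{\Delta\ge\rho}\E(1-\phi)\Big\}.
\]
The infimum is over all tests. Each supremum is over the means and over the
error laws in $\mathcal P$.

\begin{theorem}\label{t.rate}
(i) Let $M\ge2$, $\alpha>0$ and $0<\eta<1$. There are $c,C>0$, depending only on
$(M,\alpha,\eta)$, such that for all $K\ge2$, $d\ge1$, $\Si$ and
$T_1,\dots,T_K\ge4$,
\[
\cR\big(c(v+\beta)\big)\ge1-\eta,\qquad \cR\big(C(v+\beta)\big)\le\eta .
\]
(ii) Suppose $T_\circ\to\infty$ and $\beta/v\not\to0$. Then no sequence of tests
satisfies \eqref{e.power} along all sequences of means and error laws that obey
Assumptions 1 and 4.
\end{theorem}

Thus oracle power is attainable if and only if $\beta=o(v)$. For Gaussian errors
we can describe the loss exactly. Let $\cR_G$ be the minimax risk when $M=2$ and
$\mathcal P$ is restricted to jointly Gaussian laws.

Index the coordinates of $\R^N$ by the pairs $(t,k)$, and put
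$\mb J=\mb I_N-\mb 1\mb 1^\top/N$. Let $\mathcal V$ be the set of positive
semi-definite $N\times N$ matrices of trace $\rho/d$ whose columns sum to zero
and are constant within groups. Let $\mathcal A$ be the set of symmetric
matrices $\mb A=\mathrm{diag}(\mb A_1,\dots,\mb A_K)$ whose $T_k\times T_k$
blocks satisfy
\[
\sum_{h\ge s}\max_t|\mb A_k^{(t,t+h)}|\le(1+s)^{-\alpha}
\qquad\text{for all integers }s\ge0 .
\]
Both sets are compact and convex. Define
\[
c_\alpha=\frac{(1+\alpha)^{1+\alpha}}{\alpha^\alpha},\qquad
\cE=\sqrt{\frac d2}\,\min_{\mb V\in\mathcal V,\ \mb A\in\mathcal A}
|\mb V-2\mb J\mb A\mb J|_F .
\]

\begin{theorem}\label{t.exact}
Let $T_\circ\to\infty$.

(i) If $v=o(\beta)$, then for each fixed $0<\varepsilon<2c_\alpha$,
\[
\cR_G\big((2c_\alpha-\varepsilon)\beta\big)\to1,\qquad
\cR_G\big((2c_\alpha+\varepsilon)\beta\big)\to0 .
\]

(ii) If $\Si=\mb I_d$, $K$ is fixed, $d\to\infty$ and $\rho=O(\sqrt d)$, then
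\[
\cR_G(\rho)=2\Phi(-\cE/2)+o(1).
\]
\end{theorem}

Part (ii) includes the critical case $\beta\asymp v$, where sampling error and
dependence both affect the limiting risk.

\subsection{The banded statistic}
For $1\le B<B_1$, put $D=B_1-B$ and $V_k=(2T_k-B-B_1)(D+1)$. With
$\bar{\mb x}_k$ the sample mean of group $k$, the statistic of \citet{Z25} is
\[
\widehat R=\frac1{\sqrt d}\sum_{k=2}^K
\big(H_k+H_1-2\bar{\mb x}_k^\top\bar{\mb x}_1\big),\qquad
H_k=\frac1{V_k}\sum_{B\le|t-s|\le B_1}\mb x_{s,k}^\top\mb x_{t,k}.
\]
Let $Q_k$ and $\tQ_k$ be the forms in \eqref{e.Q2} for group $k$. Write
$T=T_\circ$ and
\[
Y=2\sqrt{\frac{TD}d}\Big(\frac{(K-1)\tQ_1}{V_1}+\sum_{k=2}^K\frac{\tQ_k}{V_k}\Big),
\qquad\sigma^2=\Var(Y).
\]

\begin{theorem}\label{t.band}
Let Assumption 1 hold with $\Si=L^2\mb I_d$ for a constant $L$. Suppose
$K=O(1)$, $T_k\asymp T\to\infty$, $B_1=o(T)$ and $\sigma\ge c$. Suppose that
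$H_0$ holds with $|\bmu_1|_2^2B_1D=o(dT)$. If
\begin{equation}\label{e.sharp}
dT=o(DB^{2\alpha}),
\end{equation}
then $\sup_x|\PP(\sqrt{TD}\widehat R\le x)-\Phi(x/\sigma)|\to0$. For $M\ge4$,
replacing $\tQ_k$ by $Q_k$ then changes $\sigma$ by $o(1)$. If \eqref{e.sharp}
fails, the normal approximation fails for some Gaussian errors that satisfy all
the other conditions.
\end{theorem}

This contains the normal approximation in Theorem 5.1 of \citet{Z25}, whose
assumptions give $B^{2\alpha}\gg T^4$, $|\bmu_1|_2^2=O(d)$ and
$B_1=o(T^{1/6})$.

\section{Conclusion}\label{s.concl}
Unknown non-stationary dependence has no first-order cost for sum-of-squares
ANOVA precisely when $\beta=o(v)$, and block sign flips achieve this with $M>2$
moments. When $\beta$ dominates $v$, it becomes the detection boundary. Our
tests outside the range $\beta=o(v)$ use thresholds computed from $\rho$ and the
parameters of the class, and the exact constants there are proved only for
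Gaussian errors. We have not studied the finite-sample choice of $m$ and
$\lambda$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of theorems in Section \ref{s.quad}}
We use the inequalities of \citet{Bur73} and \citet{Dav70}. For martingale
differences $X_i$ and $p\ge1$,
\begin{equation}\label{e.bdg}
\Big\|\max_n\Big|\sum_{i\le n}X_i\Big|\Big\|_p
\le C_p\Big\|\Big(\sum_iX_i^2\Big)^{1/2}\Big\|_p .
\end{equation}
For $p\ge2$, the last norm is at most $(\sum_i\|X_i\|_p^2)^{1/2}$.

Let $\cG_u=\sigma(e_s:s\ge u)$ and
$\cD_uX=\E[X\mid\cG_u]-\E[X\mid\cG_{u+1}]$. These operators produce martingale
differences as $u$ decreases. By martingale convergence,
$\ep_t=\sum_{j\ge0}\cD_{t-j}\ep_t$ in $L^M$, and
$\ga_t=\sum_{j<B}\cD_{t-j}\ep_t$. The first lemma and the proof of \eqref{e.Q1}
adapt the martingale arguments of \citet{Z25}.

\begin{lemma}\label{l.lin}
Under Definition \ref{d.srd}, put $A^2=\sum_t|\mb a_t|_{\Si}^2$. Then
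\[
\Big\|\sum_t\mb a_t^\top\ep_t\Big\|_M+\Big\|\sum_t\mb a_t^\top\ga_t\Big\|_M\le CA,
\qquad
\Big\|\sum_t\mb a_t^\top(\ep_t-\ga_t)\Big\|_M\le CB^{-\alpha}A,
\]
and $\|\sum_t\mb a_t^\top\ep_t\|_2\le A$. Moreover, with
$f(h)=\sum_j\delta_j\delta_{j+h}$,
\begin{equation}\label{e.cov}
|\E\ep_t^\top\ep_{t+h}|\le\tr(\Si)f(h),\qquad
\sum_{h\ge s}f(h)\le(1+s)^{-\alpha}\quad(s\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Since $\cD_{t-j}\ep_t=\E[\ep_t-\ep_t(j)\mid\cG_{t-j}]$, we have
$\|\mb a^\top\cD_{t-j}\ep_t\|_M\le\sqrt2\delta_j|\mb a|_{\Si}$. Conditioning also
on the copy of $e_{t-j}$ gives the difference of two versions of
$\cD_{t-j}\ep_t$. Given $\cG_{t-j+1}$, they are independent and centered. Hence
$\|\mb a^\top\cD_{t-j}\ep_t\|_2\le\delta_j|\mb a|_{\Si}$.

For fixed $j$, apply \eqref{e.bdg}, or orthogonality in $L^2$, to
$\sum_t\mb a_t^\top\cD_{t-j}\ep_t$. Summing over the relevant $j$ gives the
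moment bounds. Orthogonality also gives
$\E\ep_t^\top\ep_{t+h}=\sum_j\E(\cD_{t-j}\ep_t)^\top\cD_{t-j}\ep_{t+h}$. Then
\eqref{e.cov} follows from the Cauchy--Schwarz inequality in each coordinate and
$\sum_j\delta_j\le1$.
\end{proof}

\begin{lemma}\label{l.inner}
Let $\mb u,\mb u'$ be independent and $M\ge2$. If $\|\mb a^\top\mb u\|_M$ and
$\|\mb a^\top\mb u'\|_M$ are at most $|\mb a|_{\Om}$ for all $\mb a$, then
$\|\mb u^\top\mb u'\|_M\le|\Om|_F$.
\end{lemma}

\begin{proof}
Let $(\nu_r,\mb p_r)$ be the eigenpairs of $\Om$. Conditioning on $\mb u'$ and
using Minkowski's inequality,
\[
\|\mb u^\top\mb u'\|_M^2\le
\Big\|\sum_r\nu_r(\mb p_r^\top\mb u')^2\Big\|_{M/2}\le\sum_r\nu_r^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.moment}]
\textbf{1. The proof of \eqref{e.Q1}.} Write
\[
\tQ=\sum_{j<B}\sum_s(\cD_{s-j}\ep_s)^\top\mb u_s,\qquad
\mb u_s=\sum_{t\ge s+B}b_{st}\ga_t .
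\]
The vector $\mb u_s$ is $\cG_{s+1}$-measurable, while $\cD_{s-j}\ep_s$ depends
only on $e_{s-j},\dots,e_s$. So the two factors are independent. For fixed $j$,
their products are martingale differences as $s$ decreases. By Lemmas
\ref{l.lin} and \ref{l.inner}, the $s$-th product has $L^M$ norm at most
$C\delta_j|\Si|_F(\sum_tb_{st}^2)^{1/2}$. Apply \eqref{e.bdg} and sum over $j$.

\textbf{2. The proof of \eqref{e.Q2}.} Fix a coordinate $r$ and lags $j,l\ge0$.
Put $X_u=\cD_u\ep_{u+j}^{(r)}$ and $X'_u=\cD_u\ep_{u+l}^{(r)}$, with value zero
if the time index is outside $[1,T]$. Then $Q-\tQ$ is the sum, over $r$ and over
$\max(j,l)\ge B$, of
\[
Z_{r,j,l}=\sum_{u,u'}1\{B\le u'+l-u-j\le B_1\}X_uX'_{u'} .
\]
By H\"older's inequality, the terms with $u=u'$ have total $L^{M/2}$ norm at most
$2T\delta_j\delta_l\Si^{(rr)}$.

The terms with $u<u'$ add up to $\sum_uX_uW_u$, where $W_u$ is a sum of
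$X'_{u'}$ over an interval of indices $u'>u$. Thus $W_u$ is
$\cG_{u+1}$-measurable, and $|W_u|\le W:=2\max_n|\sum_{u'\ge n}X'_{u'}|$. Using
\eqref{e.bdg} with $p=M/2$ and then with $p=M$,
\[
\Big\|\sum_uX_uW_u\Big\|_{M/2}
\le C\Big\|\Big(\sum_uX_u^2\Big)^{1/2}\Big\|_M\|W\|_M
\le CT\delta_j\delta_l\Si^{(rr)} .
\]
The terms with $u>u'$ are bounded by exchanging $X$ and $X'$. Finally,
$\sum_{\max(j,l)\ge B}\delta_j\delta_l\le2B^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.inv}]
\textbf{1. The proof of \eqref{e.inv1}.} We use Lindeberg replacement for
multilinear forms, as in \citet{Rot79}. Replace the $\mb y_i$ one at a time by
independent $\mb g_i\sim N(0,\Cov(\mb y_i))$. At step $i$, the statistic is
$F_i+\mb y_i^\top\mb u_i$, where $(F_i,\mb u_i)$ is independent of
$(\mb y_i,\mb g_i)$ and
\[
\mb u_i=\frac2{m-1}\Big(\sum_{j<i}\mb g_j+\sum_{j>i}\mb y_j\Big)
+\frac{2\mb h}{\sqrt m}.
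\]
By \eqref{e.bdg} and Lemma \ref{l.inner}, both $\mb y_i^\top\mb u_i$ and
$\mb g_i^\top\mb u_i$ have $L^M$ norm at most $Cm^{-1/2}$. Their first two
moments agree given $(F_i,\mb u_i)$. Since
$|e^{\ii x}-1-\ii x+x^2/2|\le|x|^p$, the $m$ replacements change the
characteristic function by at most $C|u|^pm^{1-p/2}$.

Take $\mb g'=m^{-1/2}\sum_i\mb g_i$. The Gaussian version of $S(\mb 1)$ equals
\[
\zeta'+\frac{\zeta'}{m-1}-\frac1{m-1}\sum_i\big(|\mb g_i|_2^2-\E|\mb g_i|_2^2\big).
\]
The variances of $\zeta'$ and $|\mb g_i|_2^2$ are at most $2|\Om|_F^2$. So the
last two terms have $L^2$ norm at most $Cm^{-1/2}$, which proves \eqref{e.inv1}.

\textbf{2. The proof of \eqref{e.inv2}.} Let
$\varphi=\E_{\bxi}e^{\ii uS(\bxi)}$. Applying \eqref{e.inv1} to the vectors
$\xi_i\mb y_i$, with $\mb h=0$, bounds $|\E\varphi-\E e^{\ii u\zeta'}|$. It
remains to bound the variance of $\varphi$.

Write $S(\bxi)=S_i+\xi_iR_i$, where
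$R_i=2(m-1)^{-1}\mb y_i^\top\sum_{j\ne i}\xi_j\mb y_j$ and $S_i$ involves neither
$\xi_i$ nor $\mb y_i$. Put $\varphi_i=\E_{\bxi}e^{\ii uS_i}$. Averaging over
$\xi_i$ gives
\[
\varphi-\varphi_i=\E_{\bxi}\big[e^{\ii uS_i}(\cos(uR_i)-1)\big].
\]
As $\varphi_i$ does not depend on $\mb y_i$, the Efron--Stein inequality
\citep[Theorem 3.1]{BLM13} gives
$\E|\varphi-\E\varphi|^2\le\sum_i\E|\varphi-\varphi_i|^2$. We have
$(1-\cos x)^2\le C|x|^p$, and $\|R_i\|_M\le Cm^{-1/2}$ for each $\bxi$. The sum
is therefore at most $C|u|^pm^{1-p/2}$.
\end{proof}

\section{Proofs of theoretical results in Section \ref{s.theory}}
Put $\Om=\mb P_0\otimes\Si$. Then $|\Om|_F=v$,
$|\mb a|_{\Om}^2=\sum_k|(\mb P\mb a)_k|_{\Si}^2$ and
$|\bth|_{\Om}^2\le v\Delta$. Lemma \ref{l.lin} gives $\La\preceq\Om$. For
centered, jointly Gaussian $\mb u,\mb u'$, Isserlis' formula and the
Cauchy--Schwarz inequality give
\begin{equation}\label{e.iss}
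\Var(\mb u^\top\mb u')\le2\,\tr\big(\Cov(\mb u)\Cov(\mb u')\big).
\end{equation}

\begin{lemma}\label{l.limit}
Suppose $c\le|\La|_F\le1$ and $|\bth|_2=O(1)$. Every subsequence has a further
subsequence along which $\zeta$ and $|\bth+\mb g|_2^2-\tr(\La)$ converge to
continuous laws, and the support of the first limit is an interval.
\end{lemma}

\begin{proof}
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\La$. In its eigenbasis, the
two variables are $\sum_r\nu_r(Z_r^2-1)$ and
$\zeta+2\sum_r\sqrt{\nu_r}\theta_rZ_r+\Delta$, with independent standard normal
$Z_r$. Pass to a subsequence on which $\nu_1,\theta_1,\Delta$ and $|\La|_F$
converge. If $\nu_1\to0$, the linear term vanishes, and both limits are
non-degenerate normal by Lyapunov's theorem.

Otherwise, the sums over $r\ge2$ are bounded in $L^2$ and converge in law along
a further subsequence. Each limit is then a convolution with the law of a
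non-constant quadratic polynomial in $Z_1$. That law is continuous and its
support is a half-line. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
\textbf{1. Reduction to independent blocks.} Write
$\mb z_i=\bth/\sqrt m+\mb y_i$. Obtain $\ty_i$ from $\mb y_i$ by replacing
$\ep_{t,k}$ with $\ga_{t,k}$, where $B=B_k$ in group $k$. Because of the gaps,
the $\ty_i$ depend on disjoint sets of innovations and are independent. We have
$\ell_k\ge\lfloor T_k/(2m)\rfloor\ge T_k/(4m)$ and $B_k\ge\lambda T_k/(2m)$.
Put $A^2=\sum_i|\mb a_i|_{\Om}^2$. Lemma \ref{l.lin}, the independence of the
groups and \eqref{e.bdg} give
\begin{equation}\label{e.ylin}
\begin{gathered}
\Big\|\sum_i\mb a_i^\top\mb y_i\Big\|_M+\Big\|\sum_i\mb a_i^\top\ty_i\Big\|_M\le CA,\\
\Big\|\sum_i\mb a_i^\top(\mb y_i-\ty_i)\Big\|_M\le CA\max_kB_k^{-\alpha}.
\end{gathered}
\end{equation}
For a unit vector $\mb c\in\R^m$, write $\sum_ic_i\mb y_i=\mb P\mb u$ with
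$\mb u_k=\sqrt{T_k/m}\sum_ic_i\bar{\ep}_{i,k}$. Define $\widetilde{\mb u}$
likewise from the $\ga_{t,k}$. Then
\[
|\mb P\mb u|_2^2-|\mb P\widetilde{\mb u}|_2^2
=\sum_{k,r}(\mb u_k-\widetilde{\mb u}_k)^{(r)}
\big(\mb P(\mb u+\widetilde{\mb u})\big)_k^{(r)} .
\]
By Lemma \ref{l.lin} and \eqref{e.ylin}, the two factors have $L^M$ norms at
most $CB_k^{-\alpha}(\Si^{(rr)})^{1/2}$ and $C(\Si^{(rr)})^{1/2}$. So the
difference has $L^{M/2}$ norm at most $C\,\tr(\Si)\sum_kB_k^{-\alpha}$. Only a
largest group can have $\pi_k>1/2$, and it has the smallest $T_k^{-\alpha}$.
Hence $\tr(\Si)\sum_kT_k^{-\alpha}\le4\beta$.

Let $S(\bxi)=(m-1)^{-1}(|\sum_i\xi_i\mb y_i|_2^2-\sum_i|\mb y_i|_2^2)$, and let
$\widetilde S(\bxi)$ be the same form in the $\ty_i$. Taking for $\mb c$ the
vector $\bxi/\sqrt m$ and the coordinate vectors, we get, for each $\bxi$,
\begin{equation}\label{e.dec}
\|S(\bxi)-\widetilde S(\bxi)\|_{M/2}\le C(m/\lambda)^\alpha\beta .
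\end{equation}

\textbf{2. The proof of \eqref{e.cons}.} Expanding \eqref{e.stat} gives
\begin{equation}\label{e.expand}
\hD(\bxi)=\frac\Delta m\sum_i\chi_i+\frac2{\sqrt m}\sum_i\chi_i\bth^\top\mb y_i+S(\bxi),
\qquad \chi_i=\frac{\xi_i}{m-1}\sum_{j\ne i}\xi_j .
\end{equation}
The variables $\xi_i\ty_i^\top\sum_{j<i}\xi_j\ty_j$ are martingale differences.
By \eqref{e.ylin} and Lemma \ref{l.inner}, their $L^M$ norms are at most
$Cv\sqrt m$. Thus $\|\widetilde S(\bxi)\|_M\le Cv$. For $\bxi=\mb 1$, all
$\chi_i$ equal one, and the linear term in \eqref{e.expand} has $L^M$ norm at
most $C\sqrt{v\Delta}$. With \eqref{e.dec}, this proves \eqref{e.cons}.

\textbf{3. The proof of \eqref{e.law}.} Rescale the data and $\Si$ so that
$v=1$. Put $\ty=m^{-1/2}\sum_i\ty_i$. Assumption 3 gives $\min_kB_k\to\infty$.
By \eqref{e.ylin}--\eqref{e.expand},
\[
\hD=\Delta+2\bth^\top\ty+\widetilde S(\mb 1)+o_p(1).
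\]
To compare $\ty$ with $\mb w$, note that, uniformly in $k$,
\[
T_k\sum_{t=1}^{T_k}\Big(\frac{1\{t\in\bigcup_iI_{i,k}\}}{m\ell_k}-\frac1{T_k}\Big)^2
=\frac{T_k}{m\ell_k}-1\to0 .
\]
Lemma \ref{l.lin} therefore gives $\Cov(\ty-\mb w)\preceq o(1)\Om$ and
$\Cov(\ty+\mb w)\preceq C\Om$. Let $(\mb g',\mb g)$ be centered and jointly
Gaussian with the covariance of $(\ty,\mb w)$. Applying \eqref{e.iss} to
$\mb g'-\mb g$ and $\mb g'+\mb g$, we obtain
\begin{equation}\label{e.couple}
\|\zeta'-\zeta\|_2\to0,\qquad \|\bth^\top(\mb g'-\mb g)\|_2\to0 .
\end{equation}
Now use \eqref{e.inv1} for the $\ty_i$, with $\mb h=\bth$ and a constant multiple
of $\Om$. It shows that the characteristic functions of $\hD$ and
$|\bth+\mb g|_2^2-\tr(\La)$ differ by $o(1)$ at each point. Along the
subsequences of Lemma \ref{l.limit}, the theorems of L\'evy and P\'olya give
\eqref{e.law}. Hence it holds along the whole sequence.
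\end{proof}

\begin{proof}[Proof of Theorem \ref{t.boot}]
Again take $v=1$. For random signs, $\E\chi_i^2=1/(m-1)$. By
\eqref{e.ylin}--\eqref{e.expand}, under the joint law of the data and the signs,
\begin{equation}\label{e.star}
\hD(\bxi)=\widetilde S(\bxi)+O_p\big((\Delta+\sqrt\Delta)/\sqrt m\big)+o_p(1).
\end{equation}
By passing to subsequences, it suffices to treat $\Delta=O(1)$ and
$\Delta\to\infty$.

Let $\Delta=O(1)$, and work along a subsequence from Lemma \ref{l.limit}. By
\eqref{e.star}, \eqref{e.inv2} and \eqref{e.couple}, the conditional
characteristic function of $\hD(\bxi)$ converges in $L^1$, at each $u$, to that
of the limit of $\zeta$. Integrate the error against $e^{-u^2}$. Along a further
subsequence, the convergence then holds almost surely for almost every $u$. This
implies almost sure weak convergence of the conditional laws. The limit is
continuous, so \eqref{e.boot} follows.

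The limit has a unique $1-\omega$ quantile, because its support is an interval.
The numbers $q-\tr(\La)$ converge to this quantile. As $\mathcal U\to\infty$, so
does the critical value of Algorithm \ref{alg}, in probability. Now
\eqref{e.law} and the continuity of the second limit in Lemma \ref{l.limit} give
\eqref{e.power}.

If $\Delta\to\infty$, then $\hD/\Delta\to1$ and $\hD(\bxi)/\Delta\to0$ in
probability, by \eqref{e.cons} and \eqref{e.star}. So the rejection probability
tends to one. Chebyshev's inequality gives $\Pi\to1$ as well.
\end{proof}

The next lemma makes Remark \ref{r.confound} exact. Let $s_M=1/\|Z\|_M$ for a
standard normal $Z$.

\begin{lemma}\label{l.conf}
For $0<\kappa\le1$, put
\[
\tau_k=\frac{\kappa c_\alpha}{(T_k+1)^{1+\alpha}},\qquad
a_k=\frac1{1+T_k\tau_k},\qquad \psi_k=2s_M^2a_k^2T_k\tau_k .
\]
There are Gaussian error laws $\ep^+,\ep^-$ in $\mathcal P$ and a Gaussian prior
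on the means with the following properties. Data with zero means and errors
$\ep^+$ have the same law as data with means drawn from the prior and
independent errors $\ep^-$. Under the prior, with $\psi=\max_k\psi_k$,
\[
\bar\Delta:=\E\Delta=\tr(\Si)\sum_k(1-\pi_k)\psi_k\asymp\kappa\beta,\quad
\Cov(\bth)\preceq\psi\Om,\quad \Var(\Delta)\le2\psi^2v^2 .
\]
If $T_\circ\to\infty$, then $\psi\to0$ and both laws satisfy Assumption 4.
\end{lemma}

\begin{proof}
Let $\mb F_k$ be the $T_k\times T_k$ lower triangular matrix with $1/2$ on the
diagonal and ones below it, so that $\mb F_k+\mb F_k^\top=\mb 1\mb 1^\top$. With
independent $\mb e_{s,k}\sim N(0,\mb I_d)$, define
\[
\ep^\pm_{t,k}=s_Ma_k\sum_{s=1}^t(\mb I\pm\tau_k\mb F_k)^{(ts)}\,\Si^{1/2}\mb e_{s,k}.
\]
In Definition \ref{d.srd} we may take $\delta_0=a_k(1+\tau_k/2)$,
$\delta_j=a_k\tau_k$ for $1\le j<T_k$, and $\delta_j=0$ otherwise. These numbers
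sum to at most one. For $1\le s<T_k$, the tail sum is at most $(T_k-s)\tau_k$.
This is at most $(1+s)^{-\alpha}$, by the inequality
$x^\alpha(1-x)\le1/c_\alpha$ at $x=(1+s)/(T_k+1)$. So both laws are in
$\mathcal P$.

The terms quadratic in $\mb F_k$ are the same for both signs. Hence the
covariance matrices of group $k$ differ by exactly
$2s_M^2a_k^2\tau_k\mb 1\mb 1^\top\otimes\Si$. Independent means
$\bmu_k\sim N(0,\psi_k\Si/T_k)$ supply this difference. Under this prior, $\bth$
is centered Gaussian with covariance
$(\mb P_0\,\mathrm{diag}(\psi_k)\mb P_0)\otimes\Si$, and
$\psi_k\asymp\kappa T_k^{-\alpha}$. This gives the three displayed claims.

If $T_\circ\to\infty$, then $|\tau_k\mb F_k|_2\le T_k\tau_k\to0$. So
$T_k\Cov(\bar{\ep}_k^\pm)=(s_M^2+o(1))\Si$ uniformly in $k$, and
$|\La|_F/v\to s_M^2$.
\end{proof}

For the two models of Lemma \ref{l.conf}, the two error probabilities of any
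test sum to one. By Chebyshev's inequality, for $0<\rho<\bar\Delta$,
\begin{equation}\label{e.low}
\cR(\rho)\ge1-\PP(\Delta<\rho)\ge1-\frac{2\psi^2v^2}{(\bar\Delta-\rho)^2}.
\end{equation}
The same bound holds for $\cR_G$.

\begin{proof}[Proof of Theorem \ref{t.rate}]
\textbf{1. The upper bound in (i).} Take $m=2$ and $\lambda=1/2$, and reject if
$\hD>\rho/2$. By \eqref{e.cons} and Markov's inequality, the total risk is at
most $C\{(v+\beta)/\rho+\sqrt{v/\rho}\}$.

\textbf{2. The lower bound in (i).} We first use the standard second moment
argument. Take independent $N(0,s_M^2\Si)$ errors, whose law is in $\mathcal P$.
Let $(\nu_r,\mb p_r)$ be the eigenpairs of $\Om$ with $\nu_r>0$. They are also
eigenpairs of $\mb I_K\otimes\Si$. With independent random signs $\xi_r$ and a
constant $a>0$, set
\[
(\sqrt{T_k}\bmu_k)_k=\sqrt{a/v}\sum_r\xi_r\nu_r\mb p_r .
\]
Then $\Delta=av$. The likelihood ratio of this mixture against zero means has
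second moment
\[
\prod_r\cosh\Big(\frac{a\nu_r}{s_M^2v}\Big)\le\exp\Big(\frac{a^2}{2s_M^4}\Big).
\]
So $\cR(av)\ge1-\eta$ for a small enough $a=a(M,\eta)$.

Next, \eqref{e.low} with $\kappa=1$ and $\rho=\bar\Delta/2$ gives
$\cR(c\beta)\ge1-Cv^2/\beta^2$. Use this bound if $Cv^2/\beta^2\le\eta$, and the
previous bound otherwise. Since $\cR$ is non-increasing, (i) follows.

\textbf{3. The proof of (ii).} Pass to a subsequence with $\beta\ge cv$, and
rescale so that $v=1$. Apply Lemma \ref{l.conf} with $\kappa=\min(1,1/\beta)$.
Then $\bar\Delta\asymp1$. Under the prior, $\Delta-\bar\Delta\to0$ and
$\bth^\top\mb g\to0$ in $L^2$. So the prior average of $\Pi$, for the errors
$\ep^-$, equals
\[
\PP\big(\zeta+\bar\Delta>q-\tr(\La)\big)+o(1).
\]
By Lemma \ref{l.limit}, its lower limit exceeds $\omega$.

Suppose that \eqref{e.power} held along all sequences of means. It would then
hold uniformly in the means, and the average rejection probability would also
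have lower limit above $\omega$. But this average equals the rejection
probability under $H_0$ with errors $\ep^+$, which would tend to $\omega$. This
is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.exact}]
\textbf{1. The proof of (i).} For $M=2$ and $\kappa=1$, Lemma \ref{l.conf} gives
$\bar\Delta/\beta\to2c_\alpha$. The first limit follows from \eqref{e.low}.

For the second, fix integers $m>h\ge2$ and form the $\mb z_i$ without gaps, that
is, with $B_k=0$. Define
\[
U=\frac1{m-h}\sum_{j=h}^{m-1}\frac m{m-j}\sum_{i=1}^{m-j}\mb z_i^\top\mb z_{i+j}.
\]
Since the groups are independent,
\[
m\,\E\mb z_i^\top\mb z_{i+j}
=\Delta+\sum_k(1-\pi_k)T_k\,\E\bar{\ep}_{i,k}^\top\bar{\ep}_{i+j,k}.
\]
Let $f_k$ be the function in \eqref{e.cov} for group $k$. Then
\[
\sum_{j\ge h}\max_i|\E\bar{\ep}_{i,k}^\top\bar{\ep}_{i+j,k}|
\le\frac{\tr(\Si)}{n_k^2}\sum_{s=1}^{n_k}\sum_{t>hn_k}f_k(t-s)
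\le\frac{\tr(\Si)}{(h-1)^\alpha n_k^{1+\alpha}} .
\]
Consequently, uniformly over the class,
\[
|\E U-\Delta|\le(1+o(1))\frac{m^{1+\alpha}}{(m-h)(h-1)^\alpha}\,\beta .
\]
Choose $m$ large and $h/m$ near $\alpha/(1+\alpha)$, so that this bound is
eventually at most $(c_\alpha+\varepsilon/4)\beta$. By Lemma \ref{l.lin} and
\eqref{e.iss}, $\Var(U)\le C_m(v^2+v\Delta)$.

Reject when $U>(c_\alpha+\varepsilon/2)\beta$. Under $H_0$, the threshold exceeds
$\E U$ by at least $\varepsilon\beta/4$. If
$\Delta\ge(2c_\alpha+\varepsilon)\beta$, then $\E U$ exceeds the threshold by at
least a fixed multiple of $\Delta$. Since $v=o(\beta)$, both error probabilities
tend to zero by Chebyshev's inequality.

\textbf{2. The upper bound in (ii).} Let $(\mb V_*,\mb A_*)$ attain the minimum
defining $\cE$, and put $\mb W=\mb V_*-2\mb J\mb A_*\mb J$. Taking $\mb A=0$
shows that $|\mb W|_F\le\rho/d$. So $\cE$ is bounded, and we may assume
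$\cE\to\cE_0$. The upper bound is trivial if $\cE_0=0$, so let $\cE_0>0$.

Put $b=\max_{\mb A\in\mathcal A}\langle\mb W,\mb A\rangle\ge0$. The matrix
$\mb W=\mb J\mb W\mb J$ is the point of least norm in the convex set
$\mathcal V-2\mb J\mathcal A\mb J$. Therefore
\begin{equation}\label{e.proj}
\langle\mb W,\mb V\rangle\ge2b+|\mb W|_F^2\qquad\text{for all }\mb V\in\mathcal V .
\end{equation}
Write the $N\times d$ data matrix as $\mb X=\mb M+\mb N$, with mean $\mb M$ and
noise $\mb N$. Then $\Delta=|\mb J\mb M|_F^2$. By \eqref{e.cov}, the matrix
$\mb A_0=\E\mb N\mb N^\top/d$ lies in $\mathcal A=-\mathcal A$, so
$|\langle\mb W,\mb A_0\rangle|\le b$. We reject when
\[
\frac{\tr(\mb X^\top\mb W\mb X)}d
=\frac{\langle\mb W,\mb M\mb M^\top\rangle}d+\langle\mb W,\mb A_0\rangle+U_1+U_2
\]
exceeds $b+|\mb W|_F^2/2$. Here $U_1$ is linear in $\mb N$, and $U_2$ is a
centered quadratic form.

Put $\varsigma=\sqrt{2/d}\,|\mb W|_F$, so that $|\mb W|_F^2=\varsigma\cE$. By
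Lemma \ref{l.lin}, the covariance matrix of all entries of $\mb N$ has operator
norm at most one. Hence $\Var(U_1/\varsigma)\le2\Delta/d$. Also
$U_2=\sum_r\nu_r(Z_r^2-1)$ in law, with $2\sum_r\nu_r^2\le\varsigma^2$ and
$\max_r|\nu_r|\le|\mb W|_F/d=o(\varsigma)$. Along any sequence of laws in the
class, every limit of $U_2/\varsigma$ is thus centered normal with variance at
most one.

Under $H_0$, we have $\mb W\mb M=0$, and rejection implies
$U_2/\varsigma>\cE/2$. If $x=\Delta/\rho\ge1$, then
$\mb J\mb M\mb M^\top\mb J/(xd)\in\mathcal V$. By \eqref{e.proj}, acceptance
implies $(U_1+U_2)/\varsigma\le-(x-1/2)\cE$. Moreover,
$U_1/\varsigma=o_p(x-1/2)$ uniformly in $x\ge1$, because $\rho/d\to0$. Each
worst-case error probability is therefore at most $\Phi(-\cE_0/2)+o(1)$.

\textbf{3. The lower bound in (ii).} Now let $\cE_0\ge0$. We have
$|\mb J\mb A_*\mb J|_F\le\rho/d\to0$. The absolute row sums of $\mb A_*$ are at
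most 2, so the entries of $\mb A_*-\mb J\mb A_*\mb J$ are at most $6/N$ in
absolute value. Thus the largest absolute entry of $\mb A_*$ tends to zero. The
tail condition defining $\mathcal A$ then gives
\[
\iota:=\max_k\sum_{h\ge0}\max_t|\mb A_{*k}^{(t,t+h)}|\to0 .
\]
Let $\mb F$ be lower triangular with $\mb F+\mb F^\top=\mb A_*$; then
$|\mb F|_2\le\iota$. Put $\mb N^\pm=(1+\iota)^{-1}(\mb I\pm\mb F)\mb Z$, where
$\mb Z$ has independent standard normal entries. As in Lemma \ref{l.conf},
reading off the $\delta_j$ from the diagonals shows that both laws are in the
class.

Under $H_0$, use the noise $\mb N^+$. Under the alternative, use $\mb N^-$ and a
mean matrix with independent $N(0,(1+d^{-1/4})\mb V_*)$ columns. Then $\Delta$
has mean $(1+d^{-1/4})\rho$ and variance at most $8\rho^2/d$. So
$\PP(\Delta<\rho)\le8d^{-1/2}$.

In both models, add a common mean drawn from $N(0,\tau\mb I_d)$. Given
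$\mb J\mb X$, the column averages of $\mb X$ are normal, with variance
$\tau+O(1)$ and a mean that does not depend on $\tau$. Let $\tau\to\infty$ with
all else fixed. The total variation distance between the two models then tends
to that between the two laws of $\mb J\mb X$.

On the range of $\mb J$, both column covariances are $\mb I+o(1)$ in operator
norm. Their difference is
\[
(1+d^{-1/4})\mb V_*-2(1+\iota)^{-2}\mb J\mb A_*\mb J,
\]
which is within $o(d^{-1/2})$ of $\mb W$ in Frobenius norm. After simultaneous
diagonalization, we compare $d$ copies of $\bigotimes_rN(0,1)$ with $d$ copies
of $\bigotimes_rN(0,1+\nu_r)$. Here $\max_r|\nu_r|\to0$ and
$d\sum_r\nu_r^2/2\to\cE_0^2$. Under the first law, the log-likelihood ratio
\[
\mathcal L=\frac12\sum_{j=1}^d\sum_r
\Big(\frac{\nu_rZ_{rj}^2}{1+\nu_r}-\log(1+\nu_r)\Big)
\]
converges to $N(-\cE_0^2/2,\cE_0^2)$. The least sum of the two error
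probabilities is $\E\min(1,e^{\mathcal L})$, which tends to $2\Phi(-\cE_0/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.band}]
\textbf{1. The normal approximation.} Let $n_{t,k}$ be the number of
$s\in[1,T_k]$ with $B\le|t-s|\le B_1$. Expand $\widehat R$ under $H_0$. Since
$V_k\asymp TD$, the difference $\sqrt{TD}\widehat R-Y$ is a linear combination,
with bounded coefficients, of
\[
\frac{Q_k-\tQ_k}{\sqrt{dTD}},\qquad
\sqrt{\frac{TD}d}\,\bar{\ep}_k^\top\bar{\ep}_1\ \ (k\ge2),\qquad
\sqrt{\frac{TD}d}\sum_t\Big(\frac{n_{t,k}}{V_k}-\frac1{T_k}\Big)\bmu_1^\top\ep_{t,k}.
\]
The first term tends to zero in $L^{M/2}$, by \eqref{e.Q2} and \eqref{e.sharp}.
This also proves the claim for $M\ge4$. The second is $O_p(\sqrt{D/T})$, by
Lemmas \ref{l.lin} and \ref{l.inner}. In the third, the weights are
$O(B_1/T^2)$, except for at most $2B_1$ boundary weights that are $O(1/T)$. Its
variance is therefore $O(|\bmu_1|_2^2B_1D/(dT))=o(1)$.

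Group the summands of $\tQ_k$ by their later time index. Use alternating blocks
of lengths $n=\lceil\sqrt{TB_1}\rceil$ and $2B_1$. A summand with later index $t$
depends only on the innovations in $(t-2B_1,t]$, so the long blocks are
independent. By \eqref{e.Q1}, the short blocks together contribute
$O(\sqrt{B_1/n})=o(1)$ to $Y$ in $L^M$, and each long block contributes
$O(\sqrt{n/T})$. Since $(T/n)(n/T)^{M/2}\to0$ and $\sigma\ge c$, Lyapunov's
theorem gives the normal approximation.

\textbf{2. Sharpness.} Suppose that \eqref{e.sharp} fails. Take zero means and
\[
\ep_{t,k}=a(\mb e_{t,k}+\tau\mb e_{t-B,k}),\qquad
\tau=\min\big(B^{-\alpha},\sqrt{D/(dT)}\big),
\]
with independent $\mb e_{t,k}\sim N(0,\mb I_d)$. Assumption 1 holds for a small
constant $a>0$. Here $\ga_{t,k}=a\mb e_{t,k}$, so $\sigma\asymp1$. Along a
subsequence, $\E Q_k=a^2\tau d(T_k-B)\asymp\sqrt{dTD}$. Also $\Var(Q_k)=O(dTD)$,
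since the errors are Gaussian with a covariance of bounded operator norm. Thus
$\sqrt{TD}\widehat R$ is bounded in $L^2$ and its mean stays away from zero. It
cannot have a centered normal limit.
\end{proof}

\begin{lemma}\label{l.implies}
Assumptions 1--4 of \citet{Z25} imply Assumptions 1, 2 and 4 of Section
\ref{s.theory}, with $\Si=L^2\mb I_d$.
\end{lemma}

\begin{proof}
Assumptions 1 and 2 are immediate. In that setting, $1\ll B\ll B_1\ll T$ and
\eqref{e.sharp} holds. By \eqref{e.Q2}, the variance condition of \citet{Z25}
gives a group $k$ with $\Var(\tQ_k)\ge cdTB_1$.

Choose $n$ with $B\ll n\ll B_1$. For $i\le T_k/n$, let $\mb s_i$ be the sum of
$\ga_{t,k}$ over $(i-1)n+B<t\le in$. These vectors are independent, with
$\Cov(\mb s_i)\preceq Cn\mb I_d$. Put $Q'=\sum_{0<j-i\le B_1/n}\mb s_i^\top\mb s_j$.
The zero--one coefficients of $Q'$ and $\tQ_k$ differ in
$O(TB_1B/n+Tn)=o(TB_1)$ places, all at lags of at least $B$. By \eqref{e.Q1},
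$\|Q'-\tQ_k\|_2^2=o(dTB_1)$. Hence, for large $T$,
\[
cdTB_1\le\Var(Q')=\sum_{0<j-i\le B_1/n}\tr\big(\Cov(\mb s_i)\Cov(\mb s_j)\big)
\le CB_1\,\E\Big|\sum_i\mb s_i\Big|_2^2 .
\]
Lemma \ref{l.lin} gives $\E|\sum_i\mb s_i-T_k\bar{\ep}_k|_2^2=o(dT)$. So
$\tr(\La)\ge(1-\pi_k)T_k\E|\bar{\ep}_k|_2^2\ge cd$. It follows that
$|\La|_F\ge\tr(\La)/\sqrt{Kd}\ge cv$.
\end{proof}

\end{document}
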